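\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ps}{\Pr[\mathrm{succ}]}
\newcommand{\tx}{\mathtt x}
\allowdisplaybreaks
\begin{document}

\title{Random Coding Converses via Collision Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beigi and Gohari used Jensen's inequality to bound from below the expected success probability of a random code decoded by the pretty good measurement. We ask how much this step loses. For every finite classical-quantum channel and every ensemble with pairwise independent, identically distributed codewords, we show that their bound $b$ is within a factor $6.2$ of the true value. The same holds for pairwise independent random binning. For Haar random quantum codes, a similar bound plus the fidelity of blind guessing is tight up to constants. These results give the exact correct decoding exponents of the three schemes. For independent codewords, we also show that the expected error probability is at least a constant times $(1-b)^2$. When the number of messages is even, the optimal constant tends to one as $b\to1$.
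\end{abstract}

\section{Introduction}
Beigi and Gohari~\cite{BG}, extending a classical technique of Yassaee et al.~\cite{YAG}, gave a short analysis of random coding over a classical-quantum (c-q) channel $x\mapsto\rho_x$. Draw codewords $\tx_1,\dots,\tx_M$ from $p_X$ and decode with the pretty good measurement. The first message is then recovered with probability $\exp D_2(\rho_{\tx_1}\|\rho_{\tx_1}+\dots+\rho_{\tx_M})$, where $D_2$ is the collision relative entropy. This expression is convex in the competing states. Replacing each of them by its mean $\rho_B$ gives
\begin{equation}\label{eq:b}
\E\Ps\ \ge\ b:=\sum_xp_X(x)\exp D_2\big(\rho_x\,\|\,\rho_x+(M-1)\rho_B\big).
\end{equation}

How much is lost in this replacement? The sum of the competing states need not be close to its mean, and may even have much smaller rank. Since it enters through an inverse square root, one might expect a loss that grows with the dimension. Converses that hold for all decoders cannot settle the question. Already on a binary symmetric channel at high rate, maximum likelihood decoding succeeds exponentially more often than $b$.\\

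\noindent\textbf{Our contributions:}
We prove a reverse Jensen inequality that does not depend on the dimension. Like \eqref{eq:b}, it needs only pairwise independence of the codewords, and it gives
\[
b\le\E\Ps\le6.2\,b .
\]
The same inequality shows that the data compression bound of~\cite{BG} is tight. A variant determines, up to constants, the fidelity of the transpose channel on Haar random quantum codes. In each case we obtain the exact correct decoding exponent in terms of sandwiched R\'enyi divergences of orders in $[1,2]$.

When $b$ is close to one, the quantity of interest is the expected error probability $\epsilon\le1-b$. For independent codewords we prove $\epsilon\ge c(1-b)^2$ with a universal $c>0$. One can take $c=1$ for $M=2$, and $c=1-o(1)$ as $b\to1$ for all even $M$. Neither the square nor this constant can be improved. The proof rests on a sharp two-sided estimate for the pretty good measurement with two hypotheses.\\

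\noindent\textbf{Related works:}
The approach of~\cite{BG} was developed further by Cheng~\cite{Cheng} and Gour~\cite{Gour}, and extended to quantum communication in~\cite{BDL,CanWilde,ChengQ}. These works bound the performance of random codes from below. We are not aware of a matching one-shot upper bound. Classical error exponents of the likelihood decoder are found in~\cite{SMG,Merhav}, and the strong converse exponent for optimal c-q codes and decoders in~\cite{MO2}.

For two hypotheses, the results of Cheng and Liu~\cite{CL} and Lee and Lami~\cite{LL} determine the error of the pretty good measurement within a factor four. Theorem~\ref{thm:binary} tightens both ends of this estimate. Like~\cite{LL}, it uses the Gram matrix description of the measurement~\cite{HJSWW}. Lemma~\ref{lem:split} is a form of the Hermitian smoothing of Regula and Tomamichel~\cite{RT}. Related decompositions into a trace norm part and a quadratic part are used for privacy amplification in~\cite{RC}.

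\subsection{Notation}
Alphabets and dimensions are finite, $\log$ and $\exp$ are in base $2$, and inverses are taken on supports. We write $\|\cdot\|_p$ for Schatten norms, $\langle X,Y\rangle=\tr X^*Y$ and $|K|=(K^*K)^{1/2}$. A channel and an input distribution define $\rho_{XB}=\sum_xp_X(x)|x\rangle\langle x|\otimes\rho_x$.

We use two standard inequalities~\cite{Ando,AY}. For $X,Y\ge0$, and for matrices $K,L$ of equal size,
\begin{align}
\|X-Y\|_{2p}^2&\le\|X^2-Y^2\|_p\qquad(p=1,2),\label{eq:PS}\\
\big\||K|-|L|\big\|_2&\le\sqrt2\,\|K-L\|_2.\label{eq:AY}
\end{align}

\section{Collision relative entropy and a reverse Jensen inequality}
For $B\ge0$ and Hermitian $A$ supported in the support of $B$, put
\[
Q(A\|B)=\|B^{-1/4}AB^{-1/4}\|_2^2 .
\]
For $A\ge0$ this is $\exp D_2(A\|B)$, which is jointly convex and satisfies data processing (see~\cite[Theorem 1]{BG}). For Hermitian $A$ it decreases in $B$, and $Q(A\|cB)=Q(A\|B)/c$.

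Let $A_i=K_iK_i^*$ and $S=\sum_iA_i$, and let $K=(K_1,\dots,K_M)$ be the block row. Then $|K|=K^*S^{-1/2}K$, so the blocks of $|K|$ satisfy
\begin{equation}\label{eq:gram}
\big\||K|_{ij}\big\|_2^2=\tr\big(A_iS^{-1/2}A_jS^{-1/2}\big).
\end{equation}
The diagonal blocks give the success terms $Q(A_i\|S)$ of the pretty good measurement, and the other blocks give its errors.

Our plan is to add to $S$ an operator of small trace, so that the sum dominates a fixed fraction of $\E S$. The first lemma bounds the cost of doing so.

\begin{lemma}\label{lem:add}
For $A_1,\dots,A_M,\tau\ge0$ and $S=\sum_iA_i$,
\[
\Big(\sum_iQ(A_i\|S)\Big)^{1/2}\le\Big(\sum_iQ(A_i\|S+\tau)\Big)^{1/2}+\sqrt{\tr\tau}.
\]
\end{lemma}
\begin{proof}
The upper left block of $|(K,\sqrt\tau)|$ is $P=K^*(S+\tau)^{-1/2}K$. Call the upper right block $O$. Squaring this matrix gives $|K|^2=P^2+OO^*$ and $O^*O\le\tau$. By \eqref{eq:PS}, $\||K|-P\|_2^2\le\tr\tau$. Now apply the triangle inequality to the block diagonal parts of $|K|$ and $P$, using $\|P_{ii}\|_2^2=Q(A_i\|S+\tau)$.
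\end{proof}

\begin{lemma}\label{lem:split}
For $A\ge0$ and $\sigma>0$ there are $G,T\ge0$, determined by $A$ and $\sigma$, with
\[
A=G+\tfrac13(\sigma T+T\sigma),\qquad \tr G+\tfrac13\tr\sigma T^2\le\tfrac43\,Q(A\|A+\sigma).
\]
\end{lemma}
\begin{proof}
The strictly concave quadratic $f(T)=\tr AT-\frac13\tr\sigma T^2$ has a unique maximizer over Hermitian $T\le I$. Passing to the positive part of $T$ does not decrease $f$, so $0\le T\le I$. The gradient $G=A-\frac13(\sigma T+T\sigma)$ satisfies $\tr G(T'-T)\le0$ for all $T'\le I$. Taking $T'=T-vv^*$ gives $G\ge0$. Taking $T'=I$ gives $\tr G\le\tr GT$, that is, $\tr G+\frac13\tr\sigma T^2\le f(T)$.

Let $\omega=A+\sigma$. Expand $\|\omega^{-1/4}A\omega^{-1/4}-\frac12\omega^{1/4}T\omega^{1/4}\|_2^2\ge0$, and use $\tr(\omega^{1/2}T)^2\le\tr\omega T^2$ and $T^2\le T$. This yields
\[
Q(A\|\omega)\ge\tr AT-\tfrac14\tr\omega T^2\ge\tfrac34f(T).\qedhere
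\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $A_1,\dots,A_M\ge0$ be pairwise independent random matrices taking finitely many values. Put $S=\sum_iA_i$ and $\beta=\sum_i\E\,Q\big(A_i\|A_i+\sum_{j\ne i}\E A_j\big)$. Then
\[
\beta\le\E\sum_iQ(A_i\|S)\le6.2\,\beta .
\]
\end{theorem}
\begin{proof}
The lower bound is the argument of~\cite{BG}: apply Jensen's inequality conditionally on $A_i$.

For the upper bound, restrict to the support of $\sigma=\E S$. By monotonicity, $\sum_i\E\,Q(A_i\|A_i+\sigma)\le\beta$. Apply Lemma~\ref{lem:split} to each $A_i$, obtaining $G_i$ and $T_i$, and define
\[
\Xi=\sum_i(T_i-\E T_i),\qquad\tau=\sum_i\E G_i+\tfrac13\Xi\sigma\Xi .
\]
Pairwise independence gives $\E\tr\sigma\Xi^2\le\sum_i\E\tr\sigma T_i^2$, so $\E\tr\tau\le\frac43\beta$. Since $S-\sigma=\sum_i(G_i-\E G_i)+\frac13(\sigma\Xi+\Xi\sigma)$, we have
\[
S+\tau=\tfrac23\sigma+\sum_iG_i+\tfrac13(I+\Xi)\sigma(I+\Xi)\ge\tfrac23\sigma .
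\]
Hence $S+\frac35\tau=\frac25S+\frac35(S+\tau)\ge\frac25(A_i+\sigma)$ for every $i$. Lemma~\ref{lem:add} applied with $\frac35\tau$, followed by Minkowski's inequality, gives
\[
\Big(\E\sum_iQ(A_i\|S)\Big)^{1/2}\le\sqrt{\tfrac52\beta}+\sqrt{\tfrac45\beta}.
\]
The square of the right side is $(3.3+2\sqrt2)\beta\le6.2\,\beta$.
\end{proof}

The asymptotics of our bounds follow from standard arguments. Recall that the sandwiched R\'enyi divergence is defined by
\[
\psi(s)=sD_{1+s}(\rho\|\sigma)=\log\tr\Big(\sigma^{-\frac s{2(1+s)}}\rho\,\sigma^{-\frac s{2(1+s)}}\Big)^{1+s}.
\]

\begin{lemma}\label{lem:exp}
Let $\rho$ be a state supported in the support of $\sigma\ge0$, and let $\frac1n\log\gamma_n\to r\in\mathbb R$. Then
\[
\lim_{n\to\infty}-\tfrac1n\log Q(\rho^{\otimes n}\|\rho^{\otimes n}+\gamma_n\sigma^{\otimes n})=\max_{0\le s\le1}\big(sr-\psi(s)\big).
\]
\end{lemma}
\begin{proof}
We may assume $\sigma>0$. Put $A=\rho^{\otimes n}$ and $T=A+\gamma_n\sigma^{\otimes n}$. For $s\in[0,1]$ let $Y=T^{-\frac s{2(1+s)}}AT^{-\frac s{2(1+s)}}$, so that $Y\le T^{\frac1{1+s}}$. By operator monotonicity of powers,
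\[
Q(A\|T)=Q\big(Y\|T^{\frac{1-s}{1+s}}\big)\le Q(Y\|Y^{1-s})=\tr\big(\sqrt A\,T^{-\frac s{1+s}}\sqrt A\big)^{1+s}\le\gamma_n^{-s}2^{n\psi(s)}.
\]

For the other direction, pinch $A$ with respect to $\sigma^{\otimes n}$. Let $L_n$ be the log-likelihood ratio of the resulting commuting pair, distributed according to the pinched state. Data processing gives $Q(A\|T)\ge\E(1+\gamma_n2^{-L_n})^{-1}$. It is shown in~\cite{MO1} that $\frac1n\log\E\,2^{sL_n}\to\psi(s)$ for $s>0$. Since $\psi$ is smooth on $[0,\infty)$, the G\"artner--Ellis lower bound near $L_n=n\psi'(s)$ gives, for each $s>0$,
\[
\limsup_n-\tfrac1n\log Q(A\|T)\le s\psi'(s)-\psi(s)+\max\{0,r-\psi'(s)\}.
\]
Let $s$ tend to a maximizer $s_*\in[0,1]$. Either $r=\psi'(s_*)$, or $s_*=0$ and $r\le\psi'(0)$, or $s_*=1$ and $r\ge\psi'(1)$. In each case the right side tends to $s_*r-\psi(s_*)$.
\end{proof}

\section{A one-shot converse for c-q channels}
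Let the codewords $\tx_1,\dots,\tx_M$ be pairwise independent, each with distribution $p_X$. Random affine codes are an example. With $S=\sum_m\rho_{\tx_m}$, the receiver applies the measurement $\{S^{-1/2}\rho_{\tx_m}S^{-1/2}\}_m$.

\begin{theorem}\label{thm:cq}
For every such ensemble, the quantity $b$ in \eqref{eq:b} satisfies $b\le\E\Ps\le6.2\,b$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} to $A_m=\rho_{\tx_m}$. Then $\sum_mQ(A_m\|S)=M\Ps$ and $\beta=Mb$.
\end{proof}

\begin{remark}\label{rem:affine}
No constant below $2$ is possible. Take the noiseless channel on a field of size $M$, and $\tx_m=um+v$ with $u,v$ uniform and independent. Then $\E\Ps=1-M^{-1}+M^{-2}$, whereas $b=M/(2M-1)$.
\end{remark}

\subsection{The correct decoding exponent}
Since $b=Q(\rho_{XB}\|\rho_{XB}+(M-1)\rho_X\otimes\rho_B)$, Lemma~\ref{lem:exp} gives the following.

\begin{corollary}
For $n$ channel uses and $\lceil2^{nR}\rceil$ pairwise independent codewords with distribution $p_X^{\otimes n}$, where $R>0$, the pretty good measurement satisfies
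\[
\lim_{n\to\infty}-\tfrac1n\log\E\Ps=\max_{0\le s\le1}s\big(R-D_{1+s}(\rho_{XB}\|\rho_X\otimes\rho_B)\big).
\]
\end{corollary}

\section{Quantum hypothesis testing}
For $A,B\ge0$ define
\[
h(A,B)=\tr\big(A(A+B)^{-1/2}B(A+B)^{-1/2}\big)=\tr A-Q(A\|A+B),
\]
which increases in $B$. The test used in~\cite{BG} is the pretty good measurement for $\{\rho,M\sigma\}$. Its two error probabilities are $h(\rho,M\sigma)$ and $h(\rho,M\sigma)/M$.

Let $(a_i,u_i)$ and $(b_j,v_j)$ be the eigenvalues and orthonormal eigenvectors of $A$ and $B$. Consider two sums of Nussbaum--Szko{\l}a type~\cite{NS}, taken over $a_ib_j>0$:
\[
g(A,B)=\sum_{i,j}\frac{a_ib_j\,|\langle u_i,v_j\rangle|^2}{(\sqrt{a_i}+\sqrt{b_j})^2},\qquad
H(A,B)=\sum_{i,j}\frac{a_ib_j\,|\langle u_i,v_j\rangle|^2}{a_i+b_j}.
\]
The results of~\cite{CL,LL} give $H/2\le h\le2H$. Since $H/2\le g\le H$, the next theorem improves both inequalities.

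\begin{theorem}\label{thm:binary}
For all $A,B\ge0$ we have $g(A,B)\le h(A,B)\le2g(A,B)$. Both constants are optimal.
\end{theorem}
\begin{proof}
Two pure states with overlap $c$ have $h=\frac12(1-\sqrt{1-c^2})$ and $g=c^2/4$. Letting $c\to0$ and $c\to1$ proves optimality.

By continuity assume $A,B>0$. Write $|(\sqrt A,\sqrt B)|=\left(\begin{smallmatrix}P&O\\O^*&N\end{smallmatrix}\right)$. Then $P,N>0$, $h=\|O\|_2^2$, and
\[
A=P^2+OO^*,\qquad B=N^2+O^*O,\qquad\sqrt A\sqrt B=PO+ON .
\]
The solution $Y$ of $\sqrt AY+Y\sqrt B=\sqrt A\sqrt B$ has $\|Y\|_2^2=g$. For every matrix $Z$,
\begin{equation}\label{eq:pair}
\langle\sqrt AZ+Z\sqrt B,\,Y\rangle=\langle Z,\sqrt A\sqrt B\rangle=\langle PZ+ZN,\,O\rangle .
\end{equation}
The function
\[
\Psi_Z(A,B)=\|\sqrt AZ+Z\sqrt B\|_2^2=\tr Z^*AZ+\tr ZBZ^*+2\tr Z^*\sqrt AZ\sqrt B
\]
increases in $A$ and $B$, and is jointly concave by Lieb's theorem~\cite{Lieb}. Choose $Z$ with $\sqrt AZ+Z\sqrt B=Y$. Monotonicity gives $\|PZ+ZN\|_2\le\|Y\|_2$, so \eqref{eq:pair} yields $g\le h$.

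For the upper bound, choose instead $Z$ with $PZ+ZN=O$. By \eqref{eq:pair}, $h^2\le g\,\Psi_Z(A,B)$, so it suffices to prove $\Psi_Z(A,B)\le2h$. The tangent plane at $(P^2,N^2)$ gives
\[
\Psi_Z(A,B)\le h+\tr OO^*\Gamma+\tr O^*O\Gamma',\qquad
\Gamma=ZZ^*+2\int_0^\infty e^{-tP}ZNZ^*e^{-tP}dt,
\]
where $\Gamma'$ is obtained by replacing $(P,N,Z)$ with $(N,P,Z^*)$. We claim that
\begin{equation}\label{eq:claim}
\tr OO^*\Gamma\le\langle O,ZN\rangle .
\end{equation}
By symmetry, we then also have $\tr O^*O\Gamma'\le\langle O,PZ\rangle$. The two right sides add up to $h$, so the claim completes the proof.

Work in an eigenbasis of $N$, with eigenvalues $\nu_j$. Let $z_j$ and $o_j=(P+\nu_j)z_j$ be the columns of $Z$ and $O$. Then $\Gamma=\sum_j\Gamma_j$, where
\[
\Gamma_j=z_jz_j^*+2\nu_j\int_0^\infty e^{-tP}z_jz_j^*e^{-tP}dt\ge0,\qquad\tr P\Gamma_j=\langle o_j,z_j\rangle .
\]
Put $w_{jk}=\langle o_k,\Gamma_jo_k\rangle$, so that $\tr OO^*\Gamma=\sum_{j,k}w_{jk}$. Positivity of the block matrix gives $\sum_ko_ko_k^*/\nu_k=ON^{-1}O^*\le P$. Therefore
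\[
\sum_{j,k}\frac{\nu_j}{\nu_k}w_{jk}\le\sum_j\nu_j\langle o_j,z_j\rangle=\langle O,ZN\rangle .
\]
It remains to show that the following difference is nonnegative:
\begin{equation}\label{eq:diff}
\sum_{j,k}\Big(\frac{\nu_j}{\nu_k}-1\Big)w_{jk}=\sum_{j<k}(\nu_j-\nu_k)\Big(\frac{w_{jk}}{\nu_k}-\frac{w_{kj}}{\nu_j}\Big).
\end{equation}
Fix $j,k$. Let $\varphi(t)=\langle z_j,e^{-tP}z_k\rangle$, $I_0=\int_0^\infty|\varphi|^2$ and $I_1=\int_0^\infty|\varphi'|^2$. Since $\langle z_j,e^{-tP}o_k\rangle=\nu_k\varphi-\varphi'$,
\[
w_{jk}=|\nu_k\varphi(0)-\varphi'(0)|^2+2\nu_j\big(\nu_k^2I_0+I_1+\nu_k|\varphi(0)|^2\big).
\]
Exchanging $j$ and $k$ conjugates $\varphi$. Hence
\[
\frac{w_{jk}}{\nu_k}-\frac{w_{kj}}{\nu_j}=(\nu_j-\nu_k)\Big(|\varphi(0)|^2+\frac{|\varphi'(0)|^2+2(\nu_j+\nu_k)I_1}{\nu_j\nu_k}\Big).
\]
Every term on the right of \eqref{eq:diff} is thus nonnegative, which proves \eqref{eq:claim}.
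\end{proof}

\subsection{The error probability of random codes}
The advantage of $g$ over $h$ is that it is a positive semidefinite kernel:
\begin{equation}\label{eq:kernel}
g(A,B)=\int_0^\infty\big\langle Ae^{-t\sqrt A},Be^{-t\sqrt B}\big\rangle\,t\,dt,\qquad g(B,B)=\tfrac14\tr B .
\end{equation}
It is also additive over first arguments with orthogonal supports. We need a continuity estimate as well.

\begin{lemma}\label{lem:cont}
For matrices $K,L$ of equal size, $B\ge0$ and $\ell>0$,
\[
\sqrt{g(LL^*,B)}\le\sqrt{1+\ell^{-2}}\sqrt{g(KK^*,B)}+(1+\ell)\|K-L\|_2 .
\]
\end{lemma}
\begin{proof}
Minimizing entry by entry in the two eigenbases shows that
\[
H(KK^*,B)=\min_X\big(\|K^*(I-X)\|_2^2+\|X\sqrt B\|_2^2\big).
\]
Let $X$ be optimal, let $\Pi$ be the spectral projection of $X^*X$ on $(\ell^2,\infty)$, and put $X'=X(I-\Pi)+\Pi$. Then $I-X'=(I-X)(I-\Pi)$ has operator norm at most $1+\ell$. It follows that
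\begin{align*}
\|L^*(I-X')\|_2&\le\|K^*(I-X)\|_2+(1+\ell)\|K-L\|_2,\\
\|X'\sqrt B\|_2&\le\|X(I-\Pi)\sqrt B\|_2+\ell^{-1}\|X\Pi\sqrt B\|_2\le\sqrt{1+\ell^{-2}}\,\|X\sqrt B\|_2 .
\end{align*}
This proves the lemma with $H$ in place of $g$. A scalar integration gives
\[
g(A,B)=\int_0^\infty H(A,sB)\,\frac{2\,ds}{\pi\sqrt s\,(1+s)^2}.
\]
The measure has total mass one, so Minkowski's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm:square}
Let $M\ge2$ codewords be drawn independently from $p_X$, and let $\epsilon=1-\E\Ps$ for the pretty good measurement. With $\theta=\lceil M/2\rceil/\lfloor M/2\rfloor$,
\[
\sqrt{1-b}\le(\theta\epsilon)^{1/4}+5\epsilon^{5/12}.
\]
For $M=2$ we have $\epsilon\ge(1-b)^2$. For each $M\ge2$ there is a sequence of channels and input distributions with $b\to1$ and $\limsup\epsilon/(1-b)^2\le1$.
\end{theorem}

Since $\theta\le2$, we always have $\epsilon\ge c(1-b)^2$ with a universal $c>0$. For even $M$, using $\epsilon\le1-b$, we get $\epsilon\ge(1-o(1))(1-b)^2$ as $b\to1$, uniformly in the channel and in $M$.

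\begin{proof}
Put $A_i=\rho_{\tx_i}$, $\sigma=(M-1)\rho_B$ and $k=\lfloor M/2\rfloor$, so that $1-b=\E\,h(A_1,\sigma)$. The sums $S'=A_1+\dots+A_k$ and $S''=A_{k+1}+\dots+A_{2k}$ are independent and identically distributed. By symmetry, each term \eqref{eq:gram} with $i\ne j$ has mean $\epsilon/(M-1)$. Hence
\[
\E\,g(S',S'')\le\E\,h(S',S'')\le\E\,h(S',S-S')=\frac{k(M-k)}{M-1}\,\epsilon .
\]
Take expectations inside \eqref{eq:kernel} and apply the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:CS}
2\,\E\,g(S',\sigma)\le2\sqrt{\E\,g(S',S'')\;g(\sigma,\sigma)}\le k\sqrt{\theta\epsilon}.
\end{equation}
For $M=2$, the bound $h\le2g$ now gives $1-b\le\sqrt\epsilon$.

For general $M$ we approximate $A_1,\dots,A_k$ by orthogonal operators. Let $K=(\sqrt{A_1},\dots,\sqrt{A_k})$ and write $C=|K|=JK$ with an isometry $J$. Put $\sigma'=J\sigma J^*$, let $D$ be the block diagonal part of $C$, and let $\eta=\|C-D\|_2$. By \eqref{eq:gram}, $\eta^2=\sum_{i\le k}h(A_i,S'-A_i)$, so $\E\eta^2\le k\epsilon$.

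Let $C_i,D_i$ be the block columns of $C,D$. Then $C_iC_i^*=JA_iJ^*$ and $C^2=JS'J^*$. Apply \eqref{eq:AY} to $(C_i,\sqrt{\sigma'})$ and $(D_i,\sqrt{\sigma'})$, keeping only the two off-diagonal blocks. As $h$ and $g$ are invariant under isometries,
\[
\sqrt{h(A_i,\sigma)}\le\sqrt{h(D_iD_i^*,\sigma')}+\|C_i-D_i\|_2 .
\]
The operators $D_iD_i^*$ have orthogonal supports and sum to $D^2$. By Theorem~\ref{thm:binary} and Lemma~\ref{lem:cont},
\[
\Big(\sum_{i\le k}h(A_i,\sigma)\Big)^{1/2}\le\sqrt{2g(D^2,\sigma')}+\eta
\le\sqrt{1+\ell^{-2}}\sqrt{2g(S',\sigma)}+\big(1+\sqrt2(1+\ell)\big)\eta .
\]
Taking root mean squares and using \eqref{eq:CS}, we obtain
\[
\sqrt{1-b}\le(1+\tfrac12\ell^{-2})(\theta\epsilon)^{1/4}+\big(1+\sqrt2(1+\ell)\big)\sqrt\epsilon .
\]
Two codewords coincide with positive probability, so $\epsilon>0$. The choice $\ell=\epsilon^{-1/12}$ gives the stated inequality.

For the last assertion, let $d$ and $r$ be powers of two with $\delta=(M-1)r/d$ small. The input is a uniformly random Clifford unitary $U$ on $\mathbb C^d$, and the output is
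\[
\rho_U=U\big((1-\delta)|0\rangle\langle0|+\tfrac\delta r\Pi\big)U^*,
\]
where $\Pi$ is a projection of rank $r$ orthogonal to $|0\rangle$. Then $\sigma=\frac\delta rI$, so $1-b\to\delta/2$ as $d\to\infty$ with $\delta$ fixed.

Factor the $i$th signal state using $K_i=(\sqrt{1-\delta}\,\phi_i,\sqrt{\delta/r}\,V_i)$, where $\phi_i$ is a unit vector and $V_i$ is a $d\times r$ isometry. Let $\Lambda=(V_i^*V_j)_{i,j}$. After reordering indices, the Gram matrix differs from $(1-\delta)I_M\oplus\frac\delta r\Lambda$ by $o(1)$ in expected trace norm. Indeed, $\E|\langle\phi_i,\phi_j\rangle|^2=1/d$ for $i\ne j$, and each mixed block has rank at most one and norm at most $\sqrt{\delta/r}$. By \eqref{eq:PS} and \eqref{eq:gram},
\[
\sqrt\epsilon\le\Big(\frac\delta{Mr}\,\E\|\sqrt\Lambda-I\|_2^2\Big)^{1/2}+o(1).
\]
We have $\E\|\Lambda-I\|_2^2=Mr\delta$. The Clifford group is a unitary $2$-design, which gives $\E\|V_1^*V_2\|_4^4\le2r^3/d^2$ and hence $\E\|\Lambda-I\|_4^4=O_M(r\delta^2)$. Since $|\sqrt x-1|\le\frac12|x-1|+\frac12(x-1)^2$, we get $\limsup_d\sqrt\epsilon\le\delta/2+O_M(\delta^{3/2})$. Now let $\delta\to0$.
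\end{proof}

\begin{remark}
Pairwise independence is not enough here: in Remark~\ref{rem:affine}, $\epsilon\to0$ while $1-b\to1/2$. Also, for $M=2$ the extremal behaviour requires noncommuting states. For commuting states $h=H$, which is itself a positive semidefinite kernel with $H(\rho_B,\rho_B)=1/2$. The argument of \eqref{eq:CS} then gives $\epsilon\ge2(1-b)^2$.
\end{remark}

\section{Data compression with quantum side information}
Alice holds the part $X$ of $\rho_{XB}$ and sends a hash value $f(X)\in\{1,\dots,M\}$. On receiving $m$, Bob applies to $B$ the pretty good measurement for $\{p_X(x)\rho_x:f(x)=m\}$. The lower bound below is that of~\cite{BG}.

\begin{theorem}
If the values $f(x)$ are uniform and pairwise independent, then
\[
b'\le\E\Ps\le6.2\,b',\qquad b'=Q\big(\rho_{XB}\,\|\,(1-\tfrac1M)\rho_{XB}+\tfrac1MI_X\otimes\rho_B\big).
\]
\end{theorem}
\begin{proof}
For each $m$, apply Theorem~\ref{thm:main} to $A_x=\mathbf 1_{\{f(x)=m\}}p_X(x)\rho_x$. Here $\sum_{x'\ne x}\E A_{x'}=(\rho_B-p_X(x)\rho_x)/M$, so $\beta=b'/M$. Now sum over $m$.
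\end{proof}

By Lemma~\ref{lem:exp} with $r=-R$, the correct decoding exponent of this scheme for $\rho_{XB}^{\otimes n}$ at rate $R>0$ is $\max_{0\le s\le1}s\big(-D_{1+s}(\rho_{XB}\|I_X\otimes\rho_B)-R\big)$.

\section{Quantum codes and the transpose channel}
Let $\rho_{AB}$ be obtained by sending half of a pure state through a quantum channel, with reference $A$ of dimension $d$. For $2\le k\le d$, let $V$ consist of $k$ rows of a Haar random unitary on $A$. For operators $Y$ on $AB$ and $\omega\ge0$ on $\mathbb C^k\otimes B$, define
\[
Y^V=\tfrac dkVYV^*,\qquad F(\omega)=\tfrac1kQ(\omega\|I_k\otimes\omega_B),\qquad\bar F=\E\,F(\rho_{AB}^V).
\]
Then $\bar F$ is the mean fidelity of the random entanglement generation scheme in~\cite[Section 3.1]{ChengQ} with $\alpha=1$. For a maximally entangled input, it is the mean entanglement fidelity of a Haar random $k$-dimensional code decoded by the transpose channel.

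\begin{theorem}\label{thm:petz}
With $q=Q(\rho_{AB}\|\rho_{AB}+kI_A\otimes\rho_B)$, we have
\[
\max\{q,k^{-2}\}\le\bar F\le\big(k^{-1}+5\sqrt q\big)^2 .
\]
\end{theorem}

The bound $\bar F\ge q$ is due to Cheng~\cite[Theorem 3.1]{ChengQ}. He proves it with $kI_A\otimes\rho_B$ replaced by the smaller operator $\frac{kd-1}{d^2-1}(dI_A\otimes\rho_B-\rho_{AB})$. For the upper bound we truncate a square root of the state.

\begin{lemma}\label{lem:factor}
Let $\sigma>0$, $T=KK^*+\sigma$, $q=Q(KK^*\|T)$ and $L=\sigma^{1/4}T^{-1/4}K$. Then $\|L\|_2\le\|K\|_2$, $Q(LL^*\|\sigma)=q$ and $\|K-L\|_2^2\le q$.
\end{lemma}
\begin{proof}
The first claim follows from $\sqrt\sigma\le\sqrt T$, and the second is immediate. Let $W=\sqrt T-\sqrt\sigma$. Then $0\le W\le\sqrt T$ and $KK^*=\sqrt TW+W\sqrt T-W^2$. Thus
\[
\sqrt q\,\|W\|_2\ge\langle W,T^{-1/4}KK^*T^{-1/4}\rangle=2\tr WT^{1/4}WT^{-1/4}-\tr W^2T^{-1/4}WT^{-1/4}.
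\]
The first trace on the right is at least $\|W\|_2^2$, as one sees in an eigenbasis of $T$. The second is at most $\|W\|_2^2$. So $\|W\|_2\le\sqrt q$; this also follows from~\cite[Proposition 2]{LL}. By H\"older's inequality and \eqref{eq:PS},
\[
\|K-L\|_2^2\le\|T^{1/4}-\sigma^{1/4}\|_4^2\,\|T^{-1/4}K\|_4^2\le\|W\|_2\sqrt q\le q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:petz}]
Assume $\rho_B>0$, and write $\omega^\circ=\omega-k^{-1}I_k\otimes\omega_B$. For $\nu\ge\omega_B$, orthogonality gives
\begin{equation}\label{eq:pyth}
k^{-1}Q(\omega\|I_k\otimes\nu)=k^{-2}Q(\omega_B\|\nu)+k^{-1}Q(\omega^\circ\|I_k\otimes\nu).
\end{equation}
Taking $\omega=\rho_{AB}^V$ and $\nu=\omega_B$ shows $\bar F\ge k^{-2}$.

Let $U_w$ be the $k^2$ Weyl unitaries on $\mathbb C^k$. The operators $A_w=k^{-2}U_w\omega U_w^*$ have sum $S=k^{-1}I_k\otimes\omega_B$, and $F(\omega)=\sum_wQ(A_w\|S)$.

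Apply Lemma~\ref{lem:factor} to $K=\sqrt{\rho_{AB}}$ and $\sigma=kI_A\otimes\rho_B$. From now on let $\tilde\rho=LL^*$ and $\omega=\tilde\rho^{\,V}$. The block rows $(k^{-1}\sqrt{d/k}\,U_wVK)_w$ and $(k^{-1}\sqrt{d/k}\,U_wVL)_w$ are at mean square distance $\|K-L\|_2^2\le q$. So \eqref{eq:AY} and \eqref{eq:gram} give
\begin{equation}\label{eq:swap}
\sqrt{\bar F}\le\sqrt{\E\,F(\omega)}+\sqrt{2q}.
\end{equation}

The maps $Y\mapsto(Y^V)^\circ$ and $Y\mapsto(Y^V)_B-Y_B$ act only on $A$ and annihilate $I_A$. By Schur's lemma, on traceless matrices they multiply the mean square norm by $\frac{1-k^{-2}}{1-d^{-2}}\le1$ and $\frac{1-k/d}{k(1-d^{-2})}\le\frac1k$, respectively. Take $Y=\rho_B^{-1/4}\tilde\rho\,\rho_B^{-1/4}$, for which $\|Y\|_2^2=kq$. With $\xi=\omega_B-\tilde\rho_B$ we obtain
\[
\E\,Q(\omega^\circ\|I_k\otimes\rho_B)\le kq,\qquad\E\,Q(\xi\|\rho_B)\le q .
\]
Let $\Xi$ solve $\xi=\frac14(\rho_B\Xi+\Xi\rho_B)$. In an eigenbasis of $\rho_B$, with eigenvalues $\lambda_i$,
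\[
\tfrac14\tr\rho_B\Xi^2=\sum_{i,j}\frac{2|\xi_{ij}|^2}{\lambda_i+\lambda_j}\le Q(\xi\|\rho_B).
\]
Put $\tau=\tr_A\big[(K-L)(K-L)^*\big]+\frac14\Xi\rho_B\Xi$, so that $\E\tr\tau\le2q$. Since $LL^*+(K-L)(K-L)^*\ge\frac12KK^*$ and $\xi+\frac14\Xi\rho_B\Xi\ge-\frac14\rho_B$, we have $\omega_B+\tau\ge\frac14\rho_B$.

Apply Lemma~\ref{lem:add} with the added operator $k^{-1}I_k\otimes\tau$, and then \eqref{eq:pyth} with $\nu=\omega_B+\tau$. As $Q(\omega_B\|\nu)\le\tr\omega$ and $\E\tr\omega\le1$,
\[
\sqrt{\E\,F(\omega)}\le\sqrt{k^{-2}+4q}+\sqrt{2q}.
\]
Together with \eqref{eq:swap} and $2+2\sqrt2<5$, this proves the theorem.
\end{proof}

For $\rho_{AB}^{\otimes n}$ and $k=\lceil2^{nR}\rceil$ with $0<R<\log d$, Lemma~\ref{lem:exp} now gives
\[
\lim_{n\to\infty}-\tfrac1n\log\bar F=\min\Big\{2R,\ \max_{0\le s\le1}s\big(R-D_{1+s}(\rho_{AB}\|I_A\otimes\rho_B)\big)\Big\}.
\]

\section{Conclusion}
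The use of Jensen's inequality in~\cite{BG} costs at most a constant factor in the success probability. For independent codewords it costs, up to a constant, at most a square root in the error probability. The best constant in Theorem~\ref{thm:cq} lies between $2$ and $6.2$, and we have not determined it. We also do not know whether $\epsilon\ge(1-b)^2$ holds without a correction term for independent codewords and every $M$. We have proved this for $M=2$, and to leading order for even $M$.

\end{document}
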